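\documentclass[10pt]{article}
\usepackage{times}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{maintheorem}[theorem]{Main theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\SG}{\mathrm{SG}}

\title{\bfseries A Square-Root Potential for High-Probability Analysis\\
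of Variance-Reduced Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum, STORM, PAGE and SPIDER all track a moving population quantity by
recycling earlier samples. Luo, Upadhyay, Sahin, Moon, Makur and Hashemi
recently proved one high-probability error bound that covers these estimators
in every $\kappa$-smooth normed space. Their proof rests on a vector-valued
Freedman inequality, obtained by smoothing the norm through convex duality. We
give a short, self-contained proof of both results, under the same hypotheses
and with smaller constants. The main observation is that, for a martingale
$M_n$ with accumulated variance proxy $W_n$ and budget $V$, the quantity
$\sqrt{\|M_n\|^2+\kappa(V-W_n)}$ is $1$-Lipschitz in $M_n$ and has nonpositive
drift by Jensen's inequality. This makes the smoothing step unnecessary.
\end{abstract}

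\section{Introduction}\label{sec:intro}

A stochastic optimization method needs a gradient or a constraint value
$g(w_t)$ at each iterate $w_t$, and it sees only noisy samples. Drawing a large
batch at every step is expensive. Momentum and the variance-reduced estimators
SPIDER~\cite{spider}, STORM~\cite{storm} and PAGE~\cite{page} therefore update
the previous estimate with few samples, and some of them occasionally restart
from a batch.

Luo et al.~\cite{luo} write these methods as a single recursion and bound its
error along the whole trajectory with high probability. Their applications to
mirror descent and to expectation-constrained optimization are built on this
bound. Its difficult part is a martingale inequality with deviation radius
\begin{equation}\label{eq:C}
C(\delta,\kappa)\sqrt V,\qquad
C(\delta,\kappa)\coloneqq\sqrt\kappa+\sqrt{3\ln(1/\delta)},
\end{equation}
where $V$ is a budget for a sum of random, predictable variance proxies. The
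smoothness constant $\kappa$ and the confidence level enter \emph{additively}.
The familiar short arguments for vector
martingales~\cite{pinelis,cutkoskymehta} give the product
$\sqrt{\kappa\ln(1/\delta)}$ in this setting, so they do not yield the theorem.

To obtain the additive form, \cite{luo} follows Juditsky and
Nemirovski~\cite{jn} and constructs a surrogate for the norm that is both
Lipschitz and smooth. The smoothness serves only to bound the drift of the
surrogate. We use a surrogate that is a concave function of the \emph{squared}
norm, so its drift is controlled directly by a second moment. Surrogates of this
square-root shape are known in online learning~\cite{abrt,rss}.
Appendix~\ref{apdx:related} describes the earlier work and what we take from it.

\medskip
\noindent\textbf{Contributions.}
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{Concentration without smoothing.} We derive the vector-valued
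Freedman inequality from Jensen's inequality and one inequality between real
numbers. The tail improves from $e^{-\gamma^2/3}$ to $e^{-\gamma^2/2}$; see
Theorem~\ref{thm:freedman}.
\item \textbf{The unified bound at full strength.} A union bound over
deterministic intervals then gives Main theorem~4.2 of~\cite{luo}, including
random momentum, random variance proxies and adaptive resets; see
Theorem~\ref{thm:main}. No concentration result is quoted, and no stopping
time is used.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Throughout, $(\calG,\|\cdot\|)$ is a $\kappa$-smooth normed space of any
dimension, and $[T]=\{1,\dots,T\}$.

\begin{definition}[$\kappa$-Smoothness~\cite{jn}]
The space $\calG$ is $\kappa$-smooth, with $\kappa\ge1$, if $x\mapsto\|x\|^2$
has a continuous derivative $J:\calG\to\calG^*$ and
\begin{equation}\label{eq:smooth}
\|x+y\|^2\le\|x\|^2+\langle J(x),y\rangle+\kappa\|y\|^2
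\qquad\text{for all }x,y\in\calG .
\end{equation}
\end{definition}

\begin{definition}[Centered Sub-Gaussian Vector]
Let $\calH$ be a $\sigma$-field and let $\Sigma\ge0$ be $\calH$-measurable. We
write $Y\in\SG(\Sigma\mid\calH)$ if, almost surely,
\[
\E[Y\mid\calH]=0,\qquad
\E\bigl[\exp(\|Y\|^2/\Sigma^2)\bigm|\calH\bigr]\le2,
\]
and $Y=0$ on $\{\Sigma=0\}$. We use the convention $0/0=0$.
\end{definition}

Random vectors are strongly measurable. Conditional expectations given $\calH$
are computed on $\calH$-measurable sets where the $\calH$-measurable quantities
involved are bounded, so those quantities need not be integrable. In particular,
$Y\in\SG(\Sigma\mid\calH)$ implies $AY\in\SG(A\Sigma\mid\calH)$ for every
$\calH$-measurable $A>0$. Our counterpart of~\eqref{eq:C} is
\[
c(\delta)\coloneqq\sqrt\kappa+\sqrt{2\ln(1/\delta)} .
\]

\section{The Unified Estimator}\label{sec:estimator}

We recall the model of~\cite{luo}. An oracle $G(w,\xi)\in\calG$ has mean $g(w)$.
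To time $t$ belong a sample $\xi_t$, a batch $(\xi_t^{(i)})_{i=1}^B$ and a reset
indicator $b_t\in\{0,1\}$, with $b_0=1$. Given momentum parameters $\beta_t$ and
correction terms $\calT_t=\calT_t(w_t,w_{t-1},\xi_t)$, the estimate of $g(w_t)$
is
\begin{equation}\label{eq:est}
v_t\coloneqq
\begin{cases}
\frac1B\sum_{i=1}^B G(w_t,\xi_t^{(i)}), & b_t=1,\\[2pt]
G(w_t,\xi_t)+\beta_t\bigl(v_{t-1}-G(w_{t-1},\xi_t)\bigr)+\calT_t, & b_t=0 .
\end{cases}
\tag{$\ast$}
\end{equation}
The samples, indicators and corrections are adapted to a filtration
$(\calF_t)_{t\ge-1}$ with $\calF_{-1}=\sigma(w_0)$. Remark~\ref{rem:unused}
covers the convention in which unused samples are left out of the filtration.

\begin{assumption}[Predictability]\label{ass:pred}
The iterate $w_t$ and the parameter $\beta_t\in(0,1]$ are
$\calF_{t-1}$-measurable.
\end{assumption}

\begin{assumption}[Sub-Gaussianity]\label{ass:batch}
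For each $t\ge0$, the batch samples are independent given $\calF_{t-1}$, and
$G(w_t,\xi_t^{(i)})-g(w_t)\in\SG(\sigma\mid\calF_{t-1})$ for all $i$, where
$\sigma>0$ is a constant.
\end{assumption}

In~\cite{luo}, $w_t$ comes from a mirror step taken at time $t-1$, and $b_t$ is
Bernoulli with a predictable parameter $p_t$. Neither the form of the step nor
the law of $b_t$ matters below.

\subsection{Error Dynamics and Effective Innovation}

Write $e_t\coloneqq v_t-g(w_t)$ for the error and
$\bar e_t\coloneqq\frac1B\sum_i G(w_t,\xi_t^{(i)})-g(w_t)$ for the batch error.
The \emph{effective innovation} of~\cite{luo} is, after collecting terms,
\[
\calI_t\coloneqq\bigl(G(w_t,\xi_t)-g(w_t)\bigr)
-\beta_t\bigl(G(w_{t-1},\xi_t)-g(w_{t-1})\bigr)+\calT_t .
\]
Subtracting $g(w_t)$ from~\eqref{eq:est} gives
\begin{equation}\label{eq:rec}
e_t=\bar e_t\quad\text{if }b_t=1,\qquad\qquad
e_t=\beta_te_{t-1}+\calI_t\quad\text{if }b_t=0 .
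\end{equation}

\section{Unified Estimation Error Bound}\label{sec:main}

The last hypothesis splits the innovation into a bias and a centered noise.

\begin{assumption}[Conditional Regularity of Innovation]\label{ass:innov}
For each $t\ge1$ there are $\calF_{t-1}$-measurable $\calB_t,\Sigma_t\ge0$ such
that
\[
\|\E[\calI_t\mid\calF_{t-1}]\|\le\calB_t,\qquad
\calZ_t\coloneqq\calI_t-\E[\calI_t\mid\calF_{t-1}]
\in\SG(\Sigma_t\mid\calF_{t-1}).
\]
\end{assumption}

Put $A_t\coloneqq\prod_{i=1}^t\beta_i^{-1}$ and
$\Lambda_{t,j}\coloneqq A_j/A_t=\prod_{i=j+1}^t\beta_i$. Let
$\tau(t)\coloneqq\max\{s\le t:b_s=1\}$ be the latest reset, which is written
$\tau_{N_t}$ in~\cite{luo}.

\begin{maintheorem}[Unified Estimation Error Bound]\label{thm:main}
Let Assumptions~\ref{ass:pred}, \ref{ass:batch} and~\ref{ass:innov} hold. Fix
$T\ge2$, $\delta\in(0,1)$ and deterministic budgets $V_1,\dots,V_T\ge0$, and set
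$q\coloneqq\delta/(2T)$. With probability at least $1-\delta$, every $t\in[T]$
with $\sum_{j=\tau(t)+1}^tA_j^2\Sigma_j^2\le V_t$ satisfies
\begin{equation}\label{eq:main}
\|e_t\|\le\Lambda_{t,\tau(t)}\,c(q)\frac{\sigma}{\sqrt B}
+\sum_{j=\tau(t)+1}^t\Lambda_{t,j}\calB_j
+c(q^2)\,A_t^{-1}\sqrt{V_t}.
\end{equation}
\end{maintheorem}

Main theorem~4.2 of~\cite{luo} is this statement with $C(q,\kappa)$ in place of
$c(q)$ and $\sqrt2\,C(q,\kappa)$ in place of $c(q^2)$. It follows because
\[
c(q)\le C(q,\kappa),\qquad
c(q^2)=\sqrt\kappa+2\sqrt{\ln(1/q)}\le\sqrt2\,C(q,\kappa).
\]
Every consequence of that theorem is therefore also a consequence
of~\eqref{eq:main}.

Appendix~\ref{apdx:proofs} contains the whole proof. Its idea is as follows.
If a martingale stands at $x$ and has a variance budget $u$ left to spend,
then by~\eqref{eq:smooth} its final root-mean-square norm is at most
\[
\rho(x,u)\coloneqq\sqrt{\|x\|^2+\kappa u}.
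\]
We follow this forecast through time. It starts at $\sqrt{\kappa V}$, dominates
the current norm, and does not increase on average. It is also $1$-Lipschitz in
$x$, so its fluctuations do not depend on $\kappa$. The starting value and the
fluctuations give the two summands of $c(\delta)\sqrt V$.
Table~\ref{tab:compare} lists the steps that this argument replaces.

\begin{table}[ht]
\centering\small
\caption{The proof in Appendix~B of~\cite{luo} and the present proof.}
\label{tab:compare}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}p{0.18\linewidth}p{0.45\linewidth}p{0.30\linewidth}@{}}
\toprule
\textbf{Step} & \textbf{In~\cite{luo}} & \textbf{Here}\\
\midrule
Surrogate norm & Legendre transform over the dual ball, rescaled by a parameter
that is later optimized & The formula for $\rho$\\
Drift bound & Strong convexity of the squared dual norm; existence, uniqueness
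and Lipschitz continuity of the maximizer; smoothness of the transform &
Jensen's inequality\\
Exponential moment & Separate arguments for small and large $\lambda$ & One
pointwise inequality\\
Variance budget & A stopping time and masked increments & The potential is $0$
when $u<0$\\
Resets & Martingales masked between stopping times & Deterministic intervals\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Once the unspent variance budget is placed under the square root with the
squared norm, the unified bound of Luo et al.\ needs no convex duality. The
geometry of $\calG$ enters the proof at one point only, through the
second-moment inequality $\E\|x+Y\|^2\le\|x\|^2+\kappa\E\|Y\|^2$ for centered
$Y$.

\begin{thebibliography}{99}\small

\bibitem{abrt} J.~Abernethy, P.~L. Bartlett, A.~Rakhlin, and A.~Tewari.
Optimal strategies and minimax lower bounds for online convex games.
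In \emph{COLT}, pages 415--424, 2008.

\bibitem{cutkoskymehta} A.~Cutkosky and H.~Mehta.
High-probability bounds for non-convex stochastic optimization with heavy tails.
In \emph{NeurIPS}, 2021. arXiv:2106.14343.

\bibitem{storm} A.~Cutkosky and F.~Orabona.
Momentum-based variance reduction in non-convex SGD. In \emph{NeurIPS}, 2019.

\bibitem{spider} C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang.
SPIDER: Near-optimal non-convex optimization via stochastic path-integrated
differential estimator. In \emph{NeurIPS}, 2018.

\bibitem{freedman} D.~A. Freedman. On tail probabilities for martingales.
\emph{Annals of Probability}, 3(1):100--118, 1975.

\bibitem{gjn} V.~Guigues, A.~Juditsky, and A.~Nemirovski.
Non-asymptotic confidence bounds for the optimal value of a stochastic program.
arXiv:1601.07592, 2016.

\bibitem{jin} C.~Jin, P.~Netrapalli, R.~Ge, S.~M. Kakade, and M.~I. Jordan.
A short note on concentration inequalities for random vectors with subGaussian
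norm. arXiv:1902.03736, 2019.

\bibitem{jn} A.~Juditsky and A.~S. Nemirovski.
Large deviations of vector-valued martingales in 2-smooth normed spaces.
arXiv:0809.0813, 2008.

\bibitem{js} T.~Ju\v{s}kevi\v{c}ius and M.~\v{S}ileikis.
Concentration inequalities for vector-valued martingales.
arXiv:2610.31449, 2026.

\bibitem{lz} L.~Leskel\"a and M.~Zhukov.
Sharp constants relating the sub-Gaussian norm and the sub-Gaussian parameter.
arXiv:2507.05928, 2025.

\bibitem{page} Z.~Li, H.~Bao, X.~Zhang, and P.~Richt\'arik.
PAGE: A simple and optimal probabilistic gradient estimator for nonconvex
optimization. In \emph{ICML}, 2021.

\bibitem{luo} Z.~Luo, A.~Upadhyay, M.~B. Sahin, S.~B. Moon, A.~Makur, and
A.~Hashemi. Unified high-probability analysis of stochastic variance-reduced
estimation. arXiv:2605.15388, 2026.

\bibitem{pinelis} I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces.
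\emph{Annals of Probability}, 22(4):1679--1706, 1994.

\bibitem{rss} A.~Rakhlin, O.~Shamir, and K.~Sridharan.
Relax and localize: From value to algorithms. arXiv:1204.0870, 2012.

\bibitem{yurinskii} V.~V. Yurinskii. Exponential bounds for large deviations.
\emph{Theory of Probability and Its Applications}, 19(1):154--155, 1974.

\end{thebibliography}

\appendix
\section*{Appendices}
Appendix~\ref{apdx:proofs} proves the result of Section~\ref{sec:main}, and
Appendix~\ref{apdx:related} compares the proof with earlier work.

\section{Proofs for the Unified Estimation Error Bound}\label{apdx:proofs}

\subsection{Lemma of Pointwise Exponential Bound}

\begin{lemma}[Pointwise Exponential Bound]\label{lem:scalar}
For all $a,z\in\mathbb R$,
\[
e^{az}\le1+az+\bigl(e^{a^2/2}-1\bigr)\bigl(e^{z^2}-1\bigr).
\]
\end{lemma}

\begin{proof}
Let $y=|az|/\sqrt2$. Since $2^{k/2}\le2^{k-1}\le2^k-2$ for $k\ge2$,
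\[
e^{az}-1-az\le\sum_{k\ge2}\frac{2^{k/2}y^k}{k!}
\le\sum_{k\ge2}\frac{(2^k-2)y^k}{k!}=(e^y-1)^2
\le\bigl(e^{a^2/2}-1\bigr)\bigl(e^{z^2}-1\bigr).
\]
The last step is Cauchy--Schwarz applied to
$e^y-1=\sum_{k\ge1}\frac{(|a|/\sqrt2)^k}{\sqrt{k!}}\cdot\frac{|z|^k}{\sqrt{k!}}$.
\end{proof}

\subsection{Theorem of Vector-Valued Freedman Inequality}

\begin{theorem}[Vector-Valued Freedman Inequality]\label{thm:freedman}
Let $Y_1,\dots,Y_n$ be adapted to a filtration $(\calH_j)_{j\ge0}$, with
$Y_j\in\SG(\Sigma_j\mid\calH_{j-1})$. Put $M_j=\sum_{i\le j}Y_i$ and
$W_j=\sum_{i\le j}\Sigma_i^2$. For all constants $V>0$ and $\gamma\ge0$,
\begin{equation}\label{eq:tail}
\Pr\Bigl(\|M_n\|\ge(\sqrt\kappa+\gamma)\sqrt V,\ W_n\le V\Bigr)
\le e^{-\gamma^2/2}.
\end{equation}
Consequently, for all $V\ge0$ and $\delta\in(0,1)$,
\begin{equation}\label{eq:conf}
\Pr\bigl(\|M_n\|>c(\delta)\sqrt V,\ W_n\le V\bigr)\le\delta .
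\end{equation}
\end{theorem}

\begin{proof}
Let $\lambda=\gamma/\sqrt V$, recall that
$\rho(x,u)=\sqrt{\|x\|^2+\kappa u}$, and define
\[
\Psi(x,u)\coloneqq
\begin{cases}
\exp\bigl(\lambda\rho(x,u)+\lambda^2u/2\bigr), & u\ge0,\\
0, & u<0.
\end{cases}
\]

\noindent\textbf{Step 1: One increment.} Let $Y\in\SG(\Sigma\mid\calH)$, let
$x$ and $u$ be $\calH$-measurable, and write $\E_\calH=\E[\,\cdot\mid\calH]$. We
show that
\begin{equation}\label{eq:step}
\E_\calH\,\Psi(x+Y,\,u-\Sigma^2)\le\Psi(x,u).
\end{equation}
The left side vanishes on $\{u<\Sigma^2\}$, so we work on the
$\calH$-measurable set $\{u\ge\Sigma^2\}$. Put
\[
r=\rho(x,u-\Sigma^2),\qquad
X=\rho(x+Y,u-\Sigma^2)-r,\qquad
d=\rho(x,u)-r\ge0 .
\]
The norm is $1$-Lipschitz, and so is $t\mapsto\sqrt{t^2+h}$ for $h\ge0$. Hence
$|X|\le\|Y\|$, and $\E_\calH\,e^{X^2/\Sigma^2}\le2$.

From $1+t\le e^t$ we get $\E_\calH\|Y\|^2\le\Sigma^2$. As $Y$ is centered,
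\eqref{eq:smooth} gives $\E_\calH\|x+Y\|^2\le\|x\|^2+\kappa\Sigma^2$. By
Jensen's inequality for the square root,
\[
\E_\calH X\le\sqrt{\|x\|^2+\kappa\Sigma^2+\kappa(u-\Sigma^2)}-r=d .
\]
Now take expectations in Lemma~\ref{lem:scalar} with $a=\lambda\Sigma$ and
$z=X/\Sigma$. Since $\lambda d\ge0$,
\[
\E_\calH\,e^{\lambda X}\le\lambda d+e^{\lambda^2\Sigma^2/2}
\le(1+\lambda d)\,e^{\lambda^2\Sigma^2/2}
\le e^{\lambda d+\lambda^2\Sigma^2/2}.
\]
Multiplying by $\exp\bigl(\lambda r+\lambda^2(u-\Sigma^2)/2\bigr)$
gives~\eqref{eq:step}.

\smallskip
\noindent\textbf{Step 2: Iteration.} Apply~\eqref{eq:step} with $x=M_{j-1}$,
$u=V-W_{j-1}$ and $Y=Y_j$, for $j=n,\dots,1$. This gives
\[
\E\,\Psi(M_n,V-W_n)\le\Psi(0,V)=e^{\gamma\sqrt\kappa+\gamma^2/2}.
\]
On the event in~\eqref{eq:tail} we have
$\Psi(M_n,V-W_n)\ge e^{\lambda\|M_n\|}\ge e^{\gamma\sqrt\kappa+\gamma^2}$, so
Markov's inequality proves~\eqref{eq:tail}. Taking
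$\gamma=\sqrt{2\ln(1/\delta)}$ gives~\eqref{eq:conf} for $V>0$. For $V=0$ the
event in~\eqref{eq:conf} is null, because $M_n=0$ almost surely on $\{W_n=0\}$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:main} of Unified Estimation Error Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We control all deterministic starting times $s$ at once, and only afterwards
substitute the latest reset.

\smallskip
\noindent\textbf{I. Batches.} Fix $s\in\{0,\dots,T\}$. Let
$Y_i=(G(w_s,\xi_s^{(i)})-g(w_s))/B$, and let $\calH_i$ be generated by
$\calF_{s-1}$ and the first $i$ batch samples. By Assumption~\ref{ass:batch},
$Y_i\in\SG(\sigma/B\mid\calH_{i-1})$. Thus~\eqref{eq:conf} with $V=\sigma^2/B$
shows that, with probability at least $1-q$,
\begin{equation}\label{eq:good1}
\|\bar e_s\|\le c(q)\,\sigma/\sqrt B .
\end{equation}

\noindent\textbf{II. Intervals.} Fix $0\le s<t\le T$. Since $A_j$ is
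$\calF_{j-1}$-measurable, $A_j\calZ_j\in\SG(A_j\Sigma_j\mid\calF_{j-1})$.
Thus~\eqref{eq:conf} with $V=V_t$ shows that, with probability at least $1-q^2$,
\begin{equation}\label{eq:good2}
\sum_{j=s+1}^tA_j^2\Sigma_j^2\le V_t
\quad\Longrightarrow\quad
\Bigl\|\sum_{j=s+1}^tA_j\calZ_j\Bigr\|\le c(q^2)\sqrt{V_t}.
\end{equation}

\noindent\textbf{III. Global bound.} As $T\ge2$, the probability that some
instance of~\eqref{eq:good1} or~\eqref{eq:good2} fails is at most
\[
(T+1)q+\frac{T(T+1)}2q^2
=\frac{T+1}{2T}\Bigl(1+\frac\delta4\Bigr)\delta
\le\frac34\cdot\frac54\,\delta<\delta .
\]
Take an outcome at which all of them hold. Let $t\in[T]$ satisfy the budget
condition, and put $s=\tau(t)$. By~\eqref{eq:rec}, $e_s=\bar e_s$ and
$A_je_j=A_{j-1}e_{j-1}+A_j\calI_j$ for $s<j\le t$. Summing over $j$ and dividing
by $A_t$,
\[
e_t=\Lambda_{t,s}\,\bar e_s
+\sum_{j=s+1}^t\Lambda_{t,j}\,\E[\calI_j\mid\calF_{j-1}]
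+A_t^{-1}\sum_{j=s+1}^tA_j\calZ_j ,
\]
where both sums are empty if $s=t$. Bounding the three terms
by~\eqref{eq:good1}, Assumption~\ref{ass:innov} and~\eqref{eq:good2}
gives~\eqref{eq:main}.
\end{proof}

\begin{remark}[Unused Samples]\label{rem:unused}
The proof in~\cite{luo} treats $\calZ_j$ as adapted, as we have done. The
filtration displayed in Appendix~A of that paper records $\xi_j$ only when
$b_j=0$, and the batch only when $b_j=1$. Theorem~\ref{thm:main} holds under
this convention too. Part~I uses its own filtration and is unchanged. In
Part~II the case $V_t=0$ is again immediate. For $V_t>0$ and $s\le j\le t$, let
\[
\Psi_j=\Psi\Bigl(\sum_{i=s+1}^jA_i\calZ_i,\ V_t-\sum_{i=s+1}^jA_i^2\Sigma_i^2\Bigr),
\qquad K_j=\prod_{i=s+1}^j(1-b_i).
\]
On $\{K_{j-1}=1\}\in\calF_{j-1}$ the arguments of $\Psi_{j-1}$ are
$\calF_{j-1}$-measurable. Hence~\eqref{eq:step} gives
$\E[K_j\Psi_j]\le\E[K_{j-1}\Psi_j]\le\E[K_{j-1}\Psi_{j-1}]$. By Markov's
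inequality as before, the probability that $K_t=1$ and~\eqref{eq:good2} fails is
at most $q^2$. This suffices, since Part~III uses~\eqref{eq:good2} only for
$s=\tau(t)$, where $K_t=1$.
\end{remark}

\section{Related Work}\label{apdx:related}

\paragraph{Additive bounds in smooth spaces.}
The estimator, its assumptions, the three-term error decomposition and the
statements of Theorems~\ref{thm:main} and~\ref{thm:freedman}, apart from the
constants, are due to Luo et al.~\cite{luo}. They also take a union bound over
$T+1$ batches and $T(T+1)/2$ partial sums, which they index by epoch rather than
by starting time. Their concentration proof extends Theorem~4.1 of Juditsky and
Nemirovski~\cite{jn}, which treats deterministic variance proxies in finite
dimension; a refinement of that result appears in~\cite[Appendix~A.1]{gjn}. We
keep the plan of~\cite{jn}, namely to apply a scalar exponential-moment bound to
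a $1$-Lipschitz surrogate of the norm. We change the surrogate, the drift
argument and the scalar bound. Compensating an exponential process by its
predictable variance is classical~\cite{freedman}.

\paragraph{Square-root potentials.}
The square root of a squared norm plus a remaining budget appears in the minimax
analysis of online linear games by Abernethy, Bartlett, Rakhlin and
Tewari~\cite{abrt}. Rakhlin, Shamir and Sridharan~\cite{rss} use a version for
smooth norms as a relaxation that yields mirror descent. In those works the
potential bounds regret; here we exponentiate it to bound tails. It can also be
viewed as an explicit substitute for the Doob martingale
$\E[\|M_n\|\mid\calH_j]$ of Yurinskii~\cite{yurinskii}. The increments of that
martingale are controlled through independence of the summands, which is not
available for recursive estimators.

\paragraph{Other vector martingale inequalities.}
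The hyperbolic-cosine method of Pinelis~\cite{pinelis} multiplies the variance
in the exponent by $\kappa$. The scalar reduction of Cutkosky and
Mehta~\cite[Appendix~C]{cutkoskymehta} leaves a remainder of order
$(\kappa\sum_j\|Y_j\|^2)^{1/2}$. Under sub-Gaussian tails, the
$(1-\delta)$-quantile of this remainder can be of order
$\sqrt{\kappa V\ln(1/\delta)}$, already for $n=1$. Jin et al.~\cite{jin} allow
random variance proxies in Euclidean space, at the cost of a logarithm of the
dimension. Ju\v{s}kevi\v{c}ius and \v{S}ileikis~\cite{js} obtain Gaussian
comparison bounds for Euclidean martingales with bounded increments. None of
these results directly gives~\eqref{eq:tail}.

\paragraph{Scalar sub-Gaussian constants.}
For centered $X$ with $\E e^{X^2}\le2$, Lemma~\ref{lem:scalar} gives
$\E e^{aX}\le e^{a^2/2}$. Leskel\"a and Zhukov~\cite{lz} prove the sharp bound
$e^{(\ln2)a^2/2}$ by a longer extremal argument. We use the lemma because it has
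a one-line proof and holds pointwise, so it applies as it stands to the
uncentered variable $X$ in Step~1.

\end{document}
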